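\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath,natbib,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\SR}{\mathrm{SR}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{Exact Growth Rate and Algorithm for Learning the Multi-Period Mean-Variance Frontier with I.I.D.\ Returns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When asset returns are i.i.d.\ with a known law and one-period Sharpe ratio $s$, the squared slope of the $T$-period mean-variance frontier is $(1+s^2)^T-1$. This paper determines how much of this exponential growth survives when the law is unknown. The investor has $\lfloor cT\rfloor$ past observations and keeps learning while trading. Mean and variance are taken over both past and future returns. We only require that a trading rule keep its Sharpe ratio away from zero under each finite-variance law with nonsingular covariance and nonzero mean. For each such law with all moments finite, we give an exact formula for the largest growth rate that a rule of this kind can have there. For returns in a known bounded set, $c<1$, and a risk premium satisfying an explicit smallness condition, the rate is $1+c$ times Stutzer's performance index, and one online gradient algorithm attains it at all these laws simultaneously. As the premium tends to zero, this is the fraction $(1+c)/2$ of the known-law rate. On the exponential scale, an investor without past data thus obtains the square root of the optimal Sharpe ratio, and closing the gap takes a sample as long as the horizon. For Gaussian returns with known covariance, the optimal rate is $\min\{\log(1+s^2),(1+c)s^2/2\}$ for all $s$ and $c$. For a single asset without exponential moments, the nonparametric rate is zero for every $c$.
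\end{abstract}

\section{Introduction}

The mean-variance model of \citet{markowitz} measures an investment opportunity by the slope of its efficient frontier, the Sharpe ratio. Dynamic trading changes this slope greatly. With i.i.d.\ returns, constant positions give a squared Sharpe ratio that is linear in the horizon, while the optimal policy of \citet{ling} gives one that is exponential. That policy uses the first two moments of the returns, which no investor knows. It is natural to ask whether the exponential gain can be obtained from data.

One line of research assumes a known model. \citet{zhouli} solved the continuous-time problem, and \citet{mannor} studied the complexity of mean-variance optimization in Markov decision processes (MDPs). \citet{xiayu} wrote the finite-horizon problem as a bilevel MDP. Its outer level selects a pseudo mean, and its inner level steers the accumulated reward toward a corresponding target. They recovered the Li--Ng solution in this way and proposed a data-driven version of their approach as a research direction. Their formulation is our starting point. It shows that the exponential gain consists in hitting a target with an exponentially small mean square error. Rare estimation errors therefore matter, even if the estimates converge.

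A second line allows an unknown model. \citet{kanzhou} quantified estimation risk in one period. In the dynamic setting, \citet{defranco} averaged over a prior and \citet{phamweizhou} optimized against a worst case. Reinforcement learning methods were developed by \citet{wangzhou}, \citet{huang} and \citet{liwangzhou} for portfolios, and by \citet{wangkallus} for MDPs. The regret bounds of \citet{huang} and \citet{wangkallus} concern many episodes of a fixed length, with each episode's policy evaluated given the earlier data. To our knowledge, no earlier work determines the growth rate of the frontier available to a learner, or the amount of data needed to reach the Li--Ng rate.

This paper makes three contributions. First, we find this growth rate. Theorem~\ref{thm:upper} bounds it for every consistent rule, and Theorem~\ref{thm:attain} shows that the bound is exact at each law with all moments finite. Second, for bounded returns with a small premium and fewer past observations than trading periods, we give one algorithm that attains the bound at all such laws, with a finite-horizon guarantee (Theorem~\ref{thm:alg}). Third, we solve the Gaussian model with known covariance for every premium and every ratio of sample size to horizon (Theorem~\ref{thm:gauss}). In that model we also show that a fixed risk aversion coefficient makes learning much more costly (Theorem~\ref{thm:lambda}).

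Several ingredients are classical. The idea that consistency at other laws limits an exponential rate at a given law is due to \citet{bahadur}. Related constrained risk inequalities appear in \citet{brownlow} and \citet{derumigny}. The index in our answer was proposed by \citet{stutzer} as the decay rate of a shortfall probability. It equals the relative entropy of the minimal entropy martingale measure \citep{frittelli}, which is a limit of $L^p$-optimal martingale measures \citep{grandits}. Our algorithm uses the online gradient method of \citet{zinkevich}, and turns a pathwise regret bound into a probabilistic one in the spirit of \citet{rakhlin}. For logarithmic growth of wealth, \citet{cover} showed that ignorance of the market costs nothing in the exponent. The mean-variance frontier behaves differently.

Section~\ref{sec:model} formulates the problem and Section~\ref{sec:opt} derives the optimal rate. Section~\ref{sec:alg} presents the algorithm, Section~\ref{sec:exp} treats Gaussian markets, and Section~\ref{sec:con} concludes. The proofs are in the appendix.

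\section{Problem Formulation}\label{sec:model}

The market has one riskless security with deterministic rates and $n$ risky securities. The excess return vectors $\xi_t\in\R^n$ are i.i.d.\ with law $P$. Let $\mathcal P$ be the set of laws with finite second moments, nonsingular covariance matrix $\Gamma$ and mean $\mu\ne0$. The one-period Sharpe ratio is $s=(\mu\cdot\Gamma^{-1}\mu)^{1/2}$.

Fix $c\ge0$. The investor observes a training sample $\xi_{-N},\dots,\xi_{-1}$ of size $N=\lfloor cT\rfloor$ and then trades at times $0,\dots,T-1$. The case $c=0$ has no training sample. A \emph{policy} chooses positions $\pi_t\in\R^n$ as measurable functions of $(\xi_\tau)_{\tau<t}$ and an independent random seed. We measure positions in terminal money. Terminal wealth in excess of the riskless investment is then $G_T$, where
\[
G_t=\sum_{\tau=0}^{t-1}\pi_\tau\cdot\xi_\tau .
\]
The Sharpe ratio of the policy under $P$ is
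\[
\SR_T(P)=\E_P[G_T]\big/\sqrt{\Var_P(G_T)} .
\]
We set it to zero if $G_T$ vanishes a.s.\ or is not square integrable. Expectations include the training sample, so estimation risk counts as risk. Rescaling the positions traces out a frontier on which mean $y$ has variance $y^2/\SR_T(P)^2$.

For a pseudo mean $y_0$ and risk aversion $\lambda>0$, the inner problem of \citet{xiayu} maximizes $\E[G_T-\lambda(G_T-y_0)^2]$. With the target $y=y_0+1/(2\lambda)\neq0$, this amounts to minimizing $\E[f_T^2]$, where
\[
f_t=1-G_t/y
\]
is the relative gap to the target. Since $\min_{k\in\R}\E(1-kG_T)^2=1/(1+\SR_T^2)$, we have
\begin{equation}\label{eq:gap}
\SR_T(P)^2\ge 1/\E_P[f_T^2]-1 .
\end{equation}
If $y>0$ and $\E_P[f_T^2]\to0$, then the mean tends to $y$ and $\SR_T(P)\to+\infty$. When $P$ is known, the least value of $\E_P[f_T^2]$ is $e^{-TK(P)}$ and the largest squared Sharpe ratio is $e^{TK(P)}-1$ \citep{ling}, where
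\[
K(P)=-\log\min_{a\in\R^n}\E_P(1-a\cdot\xi)^2=\log(1+s^2).
\]

A \emph{rule} specifies one policy for each horizon $T$. It has \emph{rate} $\kappa$ at $P$ if $T^{-1}\log\SR_T(P)^2\to\kappa$. A rule may simply guess $P$, so we need a condition which says that it learns.

\begin{definition}
A rule is consistent on $\mathcal C\subseteq\mathcal P$ if $\liminf_{T\to\infty}\SR_T(R)>0$ for every $R\in\mathcal C$. The class $\mathcal C$ is nonparametric at $P$ if it contains every $R\in\mathcal P$ that has a density with respect to $P$ bounded above and away from zero.
\end{definition}

Consistency asks for no growth and no uniformity in $R$. The class $\mathcal P$ is nonparametric at each of its members. So is the class $\mathcal P(X)$ of laws in $\mathcal P$ supported by a given set $X$.

\section{Optimization Approach}\label{sec:opt}

For $c>0$, let $\mathcal Z=\R^n\times(0,\infty)$, and for $z=(a,\beta)\in\mathcal Z$ define
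\[
Y_z(\xi)=\frac{(\beta-a\cdot\xi)^2+c\,\beta^{-2/c}}{1+c}.
\]
For $c=0$, let $\mathcal Z=\R^n\times\{1\}$ and $Y_z(\xi)=(1-a\cdot\xi)^2$. We consider the bilevel problem
\begin{equation}\label{eq:L}
L_c(P)=\inf_{q\ge1}K_{c,q}(P),\qquad
K_{c,q}(P)=-(1+c)\log\inf_{z\in\mathcal Z}\E_P\big[Y_z^q\big].
\end{equation}
The inner level is a one-period convex program and the outer level has a single parameter. Without training data, it reads
\[
L_0(P)=\inf_{p\ge2}\ \sup_{a\in\R^n}\ \big(-\log\E_P|1-a\cdot\xi|^p\big),
\]
and the term $p=2$ is the Li--Ng rate. The next two theorems identify $L_c$ as the best rate of a learner.

\begin{thm}\label{thm:upper}
Let $P\in\mathcal P$. If a rule is consistent on a class that is nonparametric at $P$, then
\[
\limsup_{T\to\infty}\frac1T\log\SR_T(P)^2\le L_c(P).
\]
\end{thm}

\begin{thm}\label{thm:attain}
Let $P\in\mathcal P$ have all moments finite. There is a deterministic rule, depending on $P$, that has rate $L_c(P)$ at $P$ and satisfies $\E_R[f_T^2]\to0$ for every $R\in\mathcal P$, with target $y=1$. In particular, it is consistent on $\mathcal P$.
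\end{thm}

Theorem~\ref{thm:upper} rests on a rigidity of the target. Under a consistent rule, the mean gains at $P$ and at a reweighting of $P$ agree up to a factor $e^{o(T)}$. The gap to the target for $P$ therefore cannot be exponentially large under any reweighted law. This restriction brings the higher powers into \eqref{eq:L}. The following theorem shows their effect. Define Stutzer's index by
\[
I(P)=-\log\inf_{b\in\R^n}\E_P\,e^{-b\cdot\xi},
\]
and write $b(P)$ for the minimizer when it exists.

\begin{thm}\label{thm:prop}
Let $P\in\mathcal P$ and $c\ge0$.
\begin{itemize}
\item[(a)] $L_0(P)\le L_c(P)\le K(P)$.
\item[(b)] If $P$ has bounded support and $b(P)$ exists, then $L_c(P)\le(1+c)I(P)$.
\item[(c)] If $n=1$, then $L_c(P)>0$ if and only if $\E_Pe^{\varepsilon|\xi|}<\infty$ for some $\varepsilon>0$.
\end{itemize}
\end{thm}

\begin{remark}
Consider one asset with a nonzero premium and lognormal returns, or Student returns of finite variance. Its known-law frontier grows exponentially. By Theorem~\ref{thm:upper} and part (c), every rule that is consistent on $\mathcal P$ has rate zero there, however large $c$ is.
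\end{remark}

\section{Algorithm}\label{sec:alg}

The rule in Theorem~\ref{thm:attain} is tailored to one law. We now give a single rule that is optimal on a nonparametric set of laws. Suppose the returns lie in a known compact set $X\subset\R^n$ whose convex hull contains $0$ in its interior, and let $c<1$. Put $c_T=N/T$ and
\[
\mathcal V=\big\{v\in\R^n:\ v\cdot\xi\le\tfrac32(1-c_T)\ \text{ for all }\xi\in X\big\}.
\]
This is a compact convex neighborhood of $0$.

\begin{algorithm}[H]
\caption{Target tracking with an online gradient direction}\label{alg}
\begin{algorithmic}[1]
\Require horizon $T$, target $y>0$, set $X$, training sample
\State $d\gets T^{-1}(\xi_{-N}+\dots+\xi_{-1})$, \ $v_0\gets0$, \ $G_0\gets0$
\For{$t=0,\dots,T-1$}
\State Hold $\pi_t=\frac{1+c_T}{2}\,(y-G_t)\,v_t$, observe $\xi_t$, and set $G_{t+1}\gets G_t+\pi_t\cdot\xi_t$
\State $v_{t+1}\gets$ Euclidean projection of $v_t+(\xi_t+d)/\sqrt T$ onto $\mathcal V$
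\EndFor
\end{algorithmic}
\end{algorithm}

As in the Li--Ng policy, the position is proportional to the remaining gap. However, $v_t$ is not an estimate of the Li--Ng portfolio, and no covariance matrix is computed.

\begin{thm}\label{thm:alg}
Let $0\le c<1$.
\begin{itemize}
\item[(a)] There is a constant $C$, depending only on $X$, such that for every $T\ge1$ and every law $P$ on $X$, Algorithm~\ref{alg} satisfies
\[
\E_P[f_T^2]\le e^{C\sqrt T}\Big(\min_{b\in\mathcal V}\E_P\,e^{-b\cdot\xi}\Big)^{N+T}.
\]
Its Sharpe ratio grows exponentially at every $P\in\mathcal P(X)$.
\item[(b)] Let $P\in\mathcal P(X)$, and suppose that $b(P)$ exists and $b(P)\cdot\xi\le\frac32(1-c)$ on $X$. Then the algorithm has rate
\[
L_c(P)=(1+c)\,I(P)
\]
at $P$. No rule that is consistent on $\mathcal P(X)$ has a larger rate there.
\item[(c)] Let $\mu\to0$ among laws in $\mathcal P(X)$ whose covariance eigenvalues are bounded away from zero. Then the condition in (b) eventually holds, and $L_c(P)/K(P)\to(1+c)/2$.
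\end{itemize}
\end{thm}

\begin{remark}
Part (c) with $c=0$ is a square-root law: for a small premium, the logarithm of the best learnable Sharpe ratio is half that of the Li--Ng ratio. By part (b), a past observation adds exactly as much to the exponent as a trading period does. Since extra data can be discarded, the fraction of the Li--Ng rate that can be learned tends to $\min\{1,(1+c)/2\}$ for every $c\ge0$. In this limit, $N=T$ is the threshold for recovering the full rate.
\end{remark}

\section{Application Examples}\label{sec:exp}

In this section the returns are known to be Gaussian with a known covariance matrix. After a linear change of variables, their law is $P_\theta=\mathcal N(\theta,\mathrm{Id})$ with $\theta$ unknown, and $s=|\theta|$. This class is parametric and unbounded, so it needs its own theorem.

\subsection{The Frontier with Unknown Expected Returns}

\begin{thm}\label{thm:gauss}
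Let $c\ge0$ and
\[
\kappa_c(\theta)=\min\Big\{\log(1+|\theta|^2),\ \frac{1+c}{2}|\theta|^2\Big\}.
\]
Every rule that is consistent on $\{P_\theta:\theta\neq0\}$ satisfies $\limsup_T T^{-1}\log\SR_T(P_\theta)^2\le\kappa_c(\theta)$ for all $\theta\ne0$. One deterministic consistent rule has rate $\kappa_c(\theta)$ at all $\theta\ne0$. Hence a consistent rule can have the Li--Ng rate at all $\theta\neq0$ if and only if $c\ge1$.
\end{thm}

\begin{example}
The three-asset market of \citet[Example~2]{ling}, also used by \citet{xiayu}, has $s^2\approx1.465$ and $K\approx0.902$. If its returns are Gaussian, the best rate without training data is about $0.732$. The full rate is reached from $c\approx0.232$ onward. For the smaller value $s=0.15$, the corresponding figures are $0.02225$, $0.01125$ and $c\approx0.978$.
\end{example}

\begin{remark}
The plug-in rule inserts the training mean $\hat\theta$ into the Li--Ng policy. It holds $\pi_t=(y-G_t)a(\hat\theta)$, where $a(v)=v/(1+|v|^2)$. For $0<c<2$ this rule is not even consistent. Indeed, some small $v$ satisfies $\log(1+|a(v)|^2)>c|v|^2/2$. The event that $\hat\theta$ is close to $v$ then gives
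\[
\E[f_T^2]=\E\big[\big((1-a(\hat\theta)\cdot\theta)^2+|a(\hat\theta)|^2\big)^T\big]\ge e^{\gamma T}
\]
for large $T$, with one $\gamma>0$ for all small $\theta$. Since $|\E f_T|\le(1+|\theta|/2)^T$, the Sharpe ratio tends to zero when $\theta$ is small.
\end{remark}

\subsection{A Fixed Risk Aversion Coefficient}

The rules above take the target as given. For the criterion $J(\theta)=\E_\theta[G_T]-\lambda\Var_\theta(G_T)$, the outer level must also choose the target. When $\theta$ is known, the optimal value is $((1+|\theta|^2)^T-1)/(4\lambda)$.

\begin{thm}\label{thm:lambda}
Let $\lambda>0$ and $D\ge0$. Suppose that a policy has $G_T$ square integrable and $J(\tau\theta)\ge-D$ under $P_{\tau\theta}$ for all $\tau\in[0,1]$. Then
\[
J(\theta)\le\frac{(N+T)|\theta|^2}{4\lambda}+|\theta|\sqrt{\frac{(N+T)D}{\lambda}} .
\]
\end{thm}

An exponentially large value in one market thus forces an exponentially large negative value in a market with a smaller premium. Exponential variance reduction around a prescribed target can be learned, but the exponentially large optimal pseudo mean cannot be pursued safely.

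\section{Conclusion}\label{sec:con}

For i.i.d.\ returns with all moments finite, the bilevel formula \eqref{eq:L} gives the largest growth rate of the mean-variance frontier that is compatible with nonparametric consistency. For bounded returns with a small premium and $c<1$, this rate is $(1+c)I(P)$, and one simple algorithm attains it. The Gaussian model with known covariance is solved for all parameters.

We have not shown that a single rule attains $L_c$ at all laws simultaneously, and our optimality statements do not determine subexponential factors. Position constraints and serially dependent returns are also left open.

\appendix
\section{Proof of Theorems}

\subsection{Proof of Theorem~\ref{thm:upper}}

For a function $g\ge0$ with $\E_P[g(\xi)(1+|\xi|^2)]<\infty$, put
\[
A(g)=\inf_{a\in\R^n}\E_P\big[g(\xi)(1-a\cdot\xi)^2\big].
\]

\begin{lem}\label{lem:dp}
For every law $P$, every such $g$, every policy and every $y\ne0$,
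\[
\E_P\Big[f_T^2\prod_{t=-N}^{T-1}g(\xi_t)\Big]\ge A(g)^T(\E_Pg)^N .
\]
\end{lem}

\begin{proof}
We have $f_{t+1}=f_t-\pi_t\cdot\xi_t/y$. Given the past, the expectation of $f_{t+1}^2g(\xi_t)$ is therefore at least $A(g)f_t^2$. Apply this for $t=T-1,\dots,0$ and use $f_0=1$. All integrands are nonnegative, so the positions need not be integrable.
\end{proof}

Taking $g=1$ and $y=\E_PG_T$ gives $\SR_T(P)^2\le e^{TK(P)}$ for every policy. Below we write $\chi(R,R')=\E_{R'}[(dR/dR')^2]$.

\begin{lem}\label{lem:chain}
Let a rule be consistent on $\mathcal C$. Let $(R_\tau)_{0\le\tau\le1}$ be equivalent laws with $R_0=P$ and $\log\chi(R_\tau,R_{\tau'})\le C(\tau-\tau')^2$. Suppose that $R_\tau\in\mathcal C$ except for at most one $\tau$, which lies in $(0,1)$. For $0<w<1$ and $g=(dR_1/dP)^{1-w}$,
\[
\limsup_T\frac1T\log\SR_T(P)^2\le-\frac1w\log\big[A(g)(\E_Pg)^c\big].
\]
\end{lem}

\begin{proof}
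Write $m_\tau=\E_{R_\tau}G_T$. If $R_\tau\in\mathcal C$, consistency gives $m_\tau>0$ and $\E_{R_\tau}[G_T^2]\le C_\tau m_\tau^2$ for large $T$. For two such parameters, the Cauchy--Schwarz inequality yields
\[
m_\tau^2\le\chi(R_\tau,R_{\tau'})^{N+T}\,\E_{R_{\tau'}}[G_T^2]\le C_{\tau'}\,e^{C(N+T)(\tau-\tau')^2}\,m_{\tau'}^2 .
\]
Partition $[0,1]$ into $r$ intervals of length at most $2/r$ whose endpoints avoid the exceptional parameter. Multiplying the inequalities gives
\[
\limsup_T\frac1T\log\frac{\E_{R_1}[G_T^2]}{m_0^2}\le\frac{4C(1+c)}{r}.
\]
Since $r$ is arbitrary, the left side is at most zero.

Now take $y=m_0$. Then $\E_P[f_T^2]=\SR_T(P)^{-2}$ and $\E_{R_1}[f_T^2]\le e^{o(T)}$. By Lemma~\ref{lem:dp} and H\"older's inequality,
\[
A(g)^T(\E_Pg)^N\le\big(\E_P[f_T^2]\big)^w\big(\E_{R_1}[f_T^2]\big)^{1-w}\le\SR_T(P)^{-2w}e^{o(T)} .\qedhere
\]
\end{proof}

For $q>1$, let $q'=q/(q-1)$. Let $\mathcal G_q$ be the convex set of Borel functions $g$ that are bounded above and away from zero and satisfy $\E_Pg^{q'}\le1$. Norms are taken under $P$.

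\begin{lem}\label{lem:dual}
Let $P\in\mathcal P$. The sublevel sets of $z\mapsto\E_PY_z$ are compact, $K_{c,1}(P)=K(P)$, and
\begin{equation}\label{eq:dual}
K_{c,q}(P)=q\inf_{g\in\mathcal G_q}\big[-\log A(g)-c\log\E_Pg\big],\qquad q>1 .
\end{equation}
\end{lem}

\begin{proof}
The quadratic form $\E_P(\beta-a\cdot\xi)^2$ is positive definite in $(a,\beta)$, because $\Gamma$ is nonsingular. For $c>0$, the term $\beta^{-2/c}$ keeps $\beta$ away from zero on a sublevel set. This proves compactness. Minimizing first over $a$, and then over $\beta$ by the weighted arithmetic-geometric mean inequality, gives
\begin{equation}\label{eq:inner}
\inf_z\E_P[Y_zg]=\big(A(g)(\E_Pg)^c\big)^{1/(1+c)} .
\end{equation}
The case $g=1$ shows that $K_{c,1}=K$.

By H\"older's inequality and truncation, $\sup_{g\in\mathcal G_q}\E_P[Y_zg]=\|Y_z\|_q$, also when the norm is infinite. Let $m<\inf_z\|Y_z\|_q$. The closed sets $\{z:\E_P[Y_zg]\le m\}$, for $g\in\mathcal G_q$, have empty intersection, and the one with $g=1$ is compact. Hence finitely many $g_i$ satisfy $\max_i\E_P[Y_zg_i]>m$ for all $z$.

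If finitely many real convex functions on a convex set are never all negative, then some convex combination of them is nonnegative everywhere \citep{fan}. Since $Y_z$ is convex in $z$, some convex combination $g$ of the $g_i$ has $\E_P[Y_zg]\ge m$ for all $z$. Thus $\sup_g\inf_z\E_P[Y_zg]=\inf_z\|Y_z\|_q$. Together with \eqref{eq:inner}, this is \eqref{eq:dual}.
\end{proof}

Both terms in the bracket of \eqref{eq:dual} are nonnegative, because $A(g)\le\E_Pg\le1$. Consequently,
\begin{equation}\label{eq:mono}
(c'/c)\,L_c(P)\le L_{c'}(P)\le L_c(P),\qquad0\le c'\le c,\quad c>0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The bound $K_{c,1}=K$ follows from Lemma~\ref{lem:dp}. Fix $q>1$ and $g\in\mathcal G_q$. For $0<\varepsilon<1$, consider the probability density
\[
\varphi=(1-\varepsilon)g^{q'}+1-(1-\varepsilon)\E_Pg^{q'} .
\]
It is bounded above and away from zero, and $\varphi^{1/q'}\ge(1-\varepsilon)g$. The mean of $\varphi P$ is affine in $\varepsilon$ and equals $\mu\neq0$ at $\varepsilon=1$. It therefore vanishes for at most one $\varepsilon$, which we exclude.

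The laws $R_\tau=(1-\tau+\tau\varphi)P$ satisfy the assumptions of Lemma~\ref{lem:chain}. With $w=1/q$, that lemma gives
\[
\limsup_T\frac1T\log\SR_T(P)^2\le-q\log\big[(1-\varepsilon)^{1+c}A(g)(\E_Pg)^c\big].
\]
Let $\varepsilon\to0$, minimize over $g$ using \eqref{eq:dual}, and minimize over $q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:attain}}

The rule has two phases and an integer parameter $\ell$, which will tend to infinity slowly. The first phase shrinks the gap under every law. The second shrinks it at nearly the optimal rate under $P$, and enlarges it only slightly under other laws.

\emph{Phase 1.} Run $\lfloor T/(2\ell^2)\rfloor$ rounds of $2\ell$ periods. In each round, observe $\ell$ returns without trading, and let $\hat\mu$ be their mean. Put $\hat a=\hat\mu/(|\hat\mu|^2+\ell^{-1/2})$, so that $|\hat a|\le\ell^{1/4}$. For the next $\ell$ periods hold $f\hat a/\ell$, where $f$ is the gap at the start of the round.

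Under $R\in\mathcal P$, with mean $\mu_R$ and covariance $\Gamma_R$, a round multiplies the mean square gap by
\[
\E_R(1-\hat a\cdot\mu_R)^2+\ell^{-1}\E_R[\hat a\cdot\Gamma_R\hat a].
\]
The second term is $O(\ell^{-1/2})$. The event $|\hat\mu-\mu_R|>|\mu_R|/2$ has probability $O(1/\ell)$ and contributes $O(\ell^{-1/2})$ to the first term. Off this event, $1-\hat a\cdot\mu_R$ is bounded and tends to zero in probability. The multiplier is thus at most $e^{-2}$ for $\ell\ge\ell_0(R)$. For such $\ell$, Phase 1 multiplies the mean square gap by at most
\begin{equation}\label{eq:phase1}
e^{2-T/\ell^2}.
\end{equation}
If $L_c(P)=0$, use Phase 1 alone with $\ell=\lceil\log T\rceil$. Theorem~\ref{thm:upper} then shows that the rate is zero. From now on assume $L_c(P)>0$.

\emph{Blocks.} Choose a rational $c'=k/j$ in $[(1-1/\ell)c,\,c]$, with $j=1$ and $k=0$ if $c=0$. In the rest of the proof, $Y_z$ is defined with $c'$ in place of $c$. Put $L=L_{c'}(P)$ and $\delta=\ell^{-3}$. By \eqref{eq:mono}, $L\ge(1-1/\ell)L_c(P)$, so $L>\delta$ for large $\ell$.

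A block consists of $j$ trading periods and $k$ unused training observations. To play $z=(a,\beta)$ in a block means to hold $f_ta/\beta$ in each of its trading periods. Define
\[
F=\prod_{\text{trading}}(1-a\cdot\xi/\beta)^2,\qquad W=\prod_{\text{all }j+k}Y_z(\xi).
\]
The block multiplies the squared gap by $F$. For any law $R$ and any $q\ge0$ with $\E_RY_z^q<\infty$, we claim that
\begin{equation}\label{eq:block}
\E_R\big[FW^{q-1}\big]\le\big(\E_RY_z^q\big)^{j+k}.
\end{equation}
If $c'=0$, then $F=W$ and equality holds, with the convention $F/W=1$. If $c'>0$, then $\beta^{-2j}=(\beta^{-2/c'})^k$, so the left side equals
\[
\big(\E_R[(\beta-a\cdot\xi)^2Y_z^{q-1}]\big)^j\ \big(\E_R[\beta^{-2/c'}Y_z^{q-1}]\big)^k .
\]
The arithmetic mean of these $j+k$ factors is $\E_RY_z^q$, which proves \eqref{eq:block}.

For $q\ge1$, let $z_q$ minimize the continuous and strictly convex function $\E_PY_z^q$. Since $Y_{(0,1)}=1$, the minimization can be restricted to the compact set $\mathcal Z_0=\{z:\E_PY_z\le1\}$. Thus $z_q$ exists, is unique and is continuous in $q$. When $z_q$ is played, \eqref{eq:block} gives
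\begin{equation}\label{eq:zq}
\E_P[FW^{q-1}]\le e^{-jK_{c',q}(P)}\le e^{-jL}.
\end{equation}

Put $p=1+L/\delta$. For $\eta>0$ and $(\omega,z)\in[0,1]\times\mathcal Z_0$, define
\[
\Psi_\eta(\omega,z)=\E_P\big[F\,(1-\omega+\omega W^\eta)^{(p-1)/\eta}\big].
\]
The integrand is at most $F\max\{1,W\}^{p-1}$, which is bounded by a polynomial in the returns, uniformly on $\mathcal Z_0$. Power means decrease to the geometric mean as $\eta\downarrow0$. Hence the continuous functions $\Psi_\eta$ decrease to the continuous function $\E_P[FW^{\omega(p-1)}]$. By Dini's theorem and \eqref{eq:zq}, we can fix $\eta$ so that
\begin{equation}\label{eq:psi}
\Psi_\eta\big(\omega,z_{1+\omega(p-1)}\big)\le e^{-j(L-\delta)}\qquad\text{for all }\omega\in[0,1].
\end{equation}

\emph{Phase 2.} Use $B=\lfloor(1-1/\ell)T/j\rfloor$ blocks. They fit into the remaining time, and $kB\le N$. Let $U_i$ and $H_i$ be the products of the first $i$ values of $F$ and $W$, respectively, with $U_0=H_0=1$. In block $i+1$ play $z_{1+\omega_i(p-1)}$, where $\omega_i=H_i^\eta/(1+H_i^\eta)$. Stop trading after block
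\[
\sigma=\min\big(B,\ \inf\{i:H_i>e^{\delta T}\}\big).
\]
Phase 2 multiplies the squared gap by $U_\sigma$, which is independent of Phase 1.

Under $P$, consider $\Phi_i=U_i(1+H_i^\eta)^{(p-1)/\eta}$. By \eqref{eq:psi}, the process $e^{ij(L-\delta)}\Phi_i$, stopped at $\sigma$, is a supermartingale for the filtration generated by the blocks. On $\{\sigma=B\}$ use $U_\sigma\le\Phi_\sigma$. On $\{\sigma<B\}$ use $U_\sigma\le\Phi_\sigma H_\sigma^{1-p}\le\Phi_\sigma e^{-LT}$. Both cases together give
\begin{equation}\label{eq:underP}
\E_PU_\sigma\le\Phi_0\,e^{-jB(L-\delta)}\le C_\ell\,e^{-T(1-1/\ell)(L-\delta)} .
\end{equation}
Here and below, $C_\ell$ does not depend on $T$ or $R$.

Under any $R\in\mathcal P$, inequality \eqref{eq:block} with $q=0$ shows that the product of the ratios $F/W$ is a supermartingale. Hence $\E_R[U_i;\,i<\sigma]\le e^{\delta T}$. One more block multiplies this by at most $\sup_{z\in\mathcal Z_0}\E_RF$. Summing over $i<B$ gives
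\begin{equation}\label{eq:underR}
\E_RU_\sigma\le C_\ell\,(1+\E_R|\xi|^2)^j\,T\,e^{T/\ell^3}.
\end{equation}

Finally, let $\ell=\ell_T\to\infty$ so slowly that $\ell$, $j$ and $C_\ell$ are eventually at most $\log T$. Then \eqref{eq:phase1} and \eqref{eq:underR} give $\E_R[f_T^2]\to0$ for every $R\in\mathcal P$. Likewise, \eqref{eq:phase1} and \eqref{eq:underP} give $\E_P[f_T^2]\le e^{-TL_c(P)+o(T)}$. By \eqref{eq:gap} and Theorem~\ref{thm:upper}, the rate at $P$ is $L_c(P)$. \qed

\subsection{Proof of Theorem~\ref{thm:prop}}

Part (a) follows from $K_{c,1}=K$ and \eqref{eq:mono}. For the other parts, note that Jensen's inequality and the arithmetic-geometric mean inequality give
\begin{equation}\label{eq:jensen}
\E_RY_z\ge1-2\beta\,|a\cdot\mu_R|
\end{equation}
for any law $R$ with mean $\mu_R$.

(b) Let $\varphi=e^{I(P)-b(P)\cdot\xi}$. This is a bounded probability density. The first-order condition for $b(P)$ says that $\varphi P$ has mean zero, so $\E_P[\varphi\log\varphi]=I(P)$. By \eqref{eq:jensen}, $1\le\E_P[Y_z\varphi]\le\|Y_z\|_q\|\varphi\|_{q'}$. Therefore
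\[
K_{c,q}(P)\le(1+c)\frac{\log\E_P\varphi^{q'}}{q'-1}\longrightarrow(1+c)I(P)\qquad(q\to\infty).
\]

(c) Suppose that $|\xi|$ has no exponential moment. Then $q/\|\xi\|_{2q}\to0$ along a sequence $q\to\infty$, where the norm may be infinite. In \eqref{eq:L} it suffices to consider $z$ with $\|Y_z\|_q\le1$. Such $z$ lie in a compact set that does not depend on $q$, and satisfy $\|\beta-a\xi\|_{2q}\le\sqrt{1+c}$. Hence $|a|\le C/\|\xi\|_{2q}$. By \eqref{eq:jensen}, along the sequence,
\[
\E_PY_z^q\ge(\E_PY_z)^q\ge\big(1-C'/\|\xi\|_{2q}\big)^q\longrightarrow1 .
\]
Thus $L_c(P)=0$.

Conversely, Taylor's formula gives $|1-x/q|^{2q}\le1-2x+2x^2e^{2|x|}$ for all $q\ge1$. If an exponential moment exists, take $x=b\xi$ with $|b|$ small and $b\mu>0$. The expectation of the right side is less than one and does not depend on $q$. Hence $L_c(P)\ge L_0(P)>0$. \qed

\subsection{Proof of Theorem~\ref{thm:alg}}

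We use the following bound of \citet{zinkevich}. Let $r_t$ be concave functions on a closed convex set containing $v_0=0$. Let $v_{t+1}$ be the projection of $v_t+\eta\gamma_t$ onto this set, where $\gamma_t$ is a supergradient of $r_t$ at $v_t$. Then, for every $b$ in the set,
\begin{equation}\label{eq:ogd}
\sum_{t=0}^{T-1}\big(r_t(b)-r_t(v_t)\big)\le\frac{|b|^2}{2\eta}+\frac\eta2\sum_{t=0}^{T-1}|\gamma_t|^2 .
\end{equation}
It follows by summing $|v_{t+1}-b|^2\le|v_t-b|^2-2\eta\gamma_t\cdot(b-v_t)+\eta^2|\gamma_t|^2$.

(a) Put $\alpha=(1+c_T)/2$ and $x_t=v_t\cdot\xi_t$. Then $f_T=\prod_t(1-\alpha x_t)$ and $x_t\le3(1-\alpha)$. For every $x\le3(1-\alpha)$,
\begin{equation}\label{eq:key}
\frac{(1-\alpha x)^2+c_T}{1+c_T}=1-x+\frac{\alpha x^2}{2}\le1-x+\frac{x^2}2-\frac{x^3}6\le e^{-x}.
\end{equation}

Fix $b\in\mathcal V$. Let $Z=\E_Pe^{-b\cdot\xi}$, $M=Z^{-1}e^{-b\cdot\xi}P$ and $\Lambda(v)=\log\E_Me^{v\cdot\xi}$. The sum of all $N+T$ returns is $\sum_{t=0}^{T-1}(\xi_t+d)$. Change measure, and apply \eqref{eq:ogd} with $r_t(v)=v\cdot(\xi_t+d)$ and $\eta=T^{-1/2}$:
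\begin{align*}
\E_P[f_T^2]&=Z^{N+T}\,\E_M\Big[f_T^2\exp\sum_tb\cdot(\xi_t+d)\Big]\\
&\le Z^{N+T}e^{C\sqrt T}\,\E_M\Big[\prod_t(1-\alpha x_t)^2e^{x_t}e^{v_t\cdot d}\Big].
\end{align*}
By \eqref{eq:key}, the conditional expectation of $(1-\alpha x_t)^2e^{x_t}$ under $M$ is at most
\[
1+c_T-c_Te^{\Lambda(v_t)}\le1-c_T\Lambda(v_t)\le e^{-c_T\Lambda(v_t)} .
\]
Each factor in the product thus has conditional expectation at most $\max_{v\in\mathcal V}e^{v\cdot d-c_T\Lambda(v)}$, which depends only on the training sample. Writing $S=Td$ for the sum of that sample, we obtain
\[
\E_P[f_T^2]\le Z^{N+T}e^{C\sqrt T}\ \E_M\Big[\max_{v\in\mathcal V}e^{v\cdot S-N\Lambda(v)}\Big].
\]
For fixed $v$, the last exponential has expectation one. Its logarithm is Lipschitz in $v$ with constant $2N\max_X|\xi|$. A net of $\mathcal V$ with mesh $1/(N+1)$ bounds the expected maximum by $C'(N+1)^n$, which we absorb into $e^{C\sqrt T}$. The constants depend only on $X$, since $\mathcal V$ is contained in its version with $c_T=0$.

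If $\mu\ne0$, a small positive multiple $b$ of $\mu$ lies in $\mathcal V$ for all $T$ and has $Z<1$. Exponential growth follows from \eqref{eq:gap}.

(b) Since $c_T\le c$, we have $b(P)\in\mathcal V$. Part (a) and \eqref{eq:gap} give $\liminf_TT^{-1}\log\SR_T(P)^2\ge(1+c)I(P)$. The algorithm is consistent on $\mathcal P(X)$, so Theorems~\ref{thm:upper} and \ref{thm:prop}(b) give the reverse bound and the equality with $L_c(P)$.

(c) Uniformly over these laws,
\[
\log\E_Pe^{-b\cdot\xi}=-b\cdot\mu+\tfrac12b\cdot\Gamma b+O(|b|^3).
\]
For a suitable constant $C$ and small $\mu$, this convex function is positive on the sphere $|b|=C|\mu|$, and it vanishes at $0$. Hence $b(P)$ exists and is $O(|\mu|)$. The expansion then gives $I(P)=s^2/2+O(s^3)$, while $K(P)=s^2+O(s^4)$. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}

\emph{Upper bound.} The bound $\log(1+|\theta|^2)$ follows from Lemma~\ref{lem:dp}. For the other bound, note that $\log\chi(P_\theta,P_{\theta'})=|\theta-\theta'|^2$. Apply Lemma~\ref{lem:chain} to the segment from $\theta$ to $-\varepsilon\theta$, with $w=\varepsilon/(1+\varepsilon)$. Then $gP_\theta=e^{-\varepsilon|\theta|^2/2}P_0$, and so $A(g)=\E_\theta g=e^{-\varepsilon|\theta|^2/2}$. The lemma gives the bound $(1+\varepsilon)(1+c)|\theta|^2/2$. Let $\varepsilon\to0$.

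\emph{The rule.} Put $\phi(r)=\log(1+r^2)-(1+c_T)r^2/2$ and $h(v)=\min\{0,\phi(|v|)\}$. We have
\[
\phi''(r)\le\frac{\phi'(r)}r=\frac2{1+r^2}-1-c_T ,
\]
and the right side decreases in $r$. Thus $\phi$ is nonnegative up to some $r_0\ge0$, and is decreasing and concave beyond $r_0$. It follows that $h$ is concave.

Let $\eta=T^{-1/2}$ and $\rho=\log T$, and let $d$ be as in Algorithm~\ref{alg}. Run the projected gradient method on the ball $|v|\le\rho$ with $r_t(v)=v\cdot(\xi_t+d)+h(v)$. Hold $\pi_t=(y-G_t)a_t$, where $y>0$ and $a_t=v_t/(1+|v_t|^2)$.

\emph{Its rate.} Fix $\theta\neq0$ and let $T$ be large. The likelihood ratio of all $N+T$ returns under $P_\theta$ relative to $P_0$ is
\[
\exp\Big(-T\kappa_{c_T}(\theta)+\sum_tr_t(\theta)\Big).
\]
Supergradients of $h$ on the ball are $O(\rho)$. By \eqref{eq:ogd},
\[
\E_\theta[f_T^2]\le e^{-T\kappa_{c_T}(\theta)+o(T)}\ \E_0\Big[e^{2\eta T|d|^2}\prod_t(1-a_t\cdot\xi_t)^2e^{r_t(v_t)+2\eta|\xi_t|^2}\Big].
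\]

Let $|v|\le\rho$ and $a=v/(1+|v|^2)$. Under $P_v$, the Gaussian variable $1-a\cdot\xi$ has second moment $1/(1+|v|^2)$. The $L^2(P_v)$ norm of $e^{2\eta|\xi|^2}-1$ is $O(\eta\rho^2)$. The Cauchy--Schwarz inequality and the Gaussian fourth moment bound therefore give
\[
\E_0\big[(1-a\cdot\xi)^2e^{v\cdot\xi+2\eta|\xi|^2}\big]\le\frac{e^{|v|^2/2}}{1+|v|^2}\big(1+O(\eta\rho^2)\big).
\]
Since $h(v)\le\phi(|v|)$, each factor in the product has conditional expectation at most $\exp\big(v_t\cdot d-c_T|v_t|^2/2+O(\eta\rho^2)\big)$. It remains to show that
\[
\E_0\Big[e^{2\eta T|d|^2}\max_{|v|\le\rho}e^{Tv\cdot d-N|v|^2/2}\Big]\le e^{o(T)} .
\]
This is trivial for $N=0$. For $N\ge1$, the vector $Td/\sqrt N$ is standard normal. With $\Delta(x)=(|x|-\rho\sqrt N)^+$, the expectation equals
\[
(2\pi)^{-n/2}\int_{\R^n}\exp\big(2\eta c_T|x|^2-\Delta(x)^2/2\big)\,dx .
\]
Using $|x|^2\le2\rho^2N+2\Delta(x)^2$, we bound it by $e^{4\eta c_T\rho^2N}$ times a polynomial in $T$. This is $e^{o(T)}$.

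Hence $\E_\theta[f_T^2]\le e^{-T\kappa_c(\theta)+o(T)}$. The rule is therefore consistent, and \eqref{eq:gap} and the upper bound give its rate. The last assertion holds because $\log(1+r^2)\le(1+c)r^2/2$ for all $r$ exactly when $c\ge1$. \qed

\subsection{Proof of Theorem~\ref{thm:lambda}}

Let $m(\tau)=\E_{\tau\theta}G_T$. Lemma~\ref{lem:dp} with $g=1$ gives $\E_0(1-G_T/y)^2\ge1$ for all $y\neq0$, so $m(0)=0$. By assumption, $u(\tau)=\sqrt{m(\tau)+D}$ is well defined and $\Var_{\tau\theta}(G_T)\le u(\tau)^2/\lambda$.

The difference $m(\tau+\varepsilon)-m(\tau)$ is the covariance under $P_{\tau\theta}$ of $G_T$ and the likelihood ratio. The Cauchy--Schwarz inequality gives
\[
m(\tau+\varepsilon)-m(\tau)\le u(\tau)\,e_\varepsilon,\qquad
e_\varepsilon=\sqrt{\big(e^{(N+T)|\theta|^2\varepsilon^2}-1\big)/\lambda}.
\]
Hence $u(\tau+\varepsilon)\le u(\tau)+e_\varepsilon/2$. Sum over a uniform partition of $[0,1]$ and let its mesh tend to zero. This yields
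\[
u(1)\le\sqrt D+\frac{|\theta|}2\sqrt{\frac{N+T}\lambda}.
\]
The theorem follows from $J(\theta)\le m(1)=u(1)^2-D$. \qed

\end{document}
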